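\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\erf}{\operatorname{erf}}
\newcommand{\Ai}{\operatorname{Ai}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\NN}{\mathcal N}
\newcommand{\DD}{\mathcal D}
\newcommand{\UU}{\mathcal U}
\newcommand{\VV}{\mathcal V}
\newcommand{\EE}{\mathbb E}
\newcommand{\eps}{\epsilon}
\newcommand{\tg}{\tilde\gamma}

\begin{document}

\title{Complex Eigenvalues of a Product of Two Shifted GUE Matrices
and a Thinned Airy Process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the product of two independent $N\times N$ GUE matrices, each
shifted by the identity, near the point where its spectrum leaves the real
axis. Let $\eps_1,\eps_2$ be the relative excesses of the two variances over
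the value at which a large factor ceases to be positive. We derive all
correlation functions of the non-real eigenvalues at finite $N$. If
$N^{2/3}\eps_1\to s$ and $N^{1/3}\eps_2\to\kappa^2\in(0,\infty)$, we prove
that their rescaled moduli converge to a shifted Airy process in which a
point $u>0$ is kept with probability $\erf(\kappa\sqrt u)$. The probability
of an entirely real spectrum then tends to a Fredholm determinant, which
becomes the Tracy--Widom distribution for $\kappa=\infty$. If
$N^{-2/3}\ll\eps_1\ll1$ and $\eps_1\le\eps_2$, we prove a law of large
numbers for the number of complex pairs, with an explicit crossover on the
hyperbola $N\eps_1\eps_2\asymp1$. For equal variances this crossover has
width $N^{-1/2}$.
\end{abstract}

\tableofcontents

\section{Introduction}

Operators whose spectrum is real for some values of a parameter and complex
for others occur in $\mathcal{PT}$-symmetric optics \cite{BS}, in lattice
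gauge theory \cite{KVZ} and in the stability theory of systems with an
indefinite metric \cite{GLR}. Their simplest algebraic form is a product of
two hermitian matrices. Such a product has real eigenvalues as long as one
factor is positive, and may acquire conjugate pairs when both are indefinite.

A random version of this transition was found by Gudowska-Nowak, Janik,
Jurkiewicz and Nowak \cite[Section 6]{GJJN} in the two-step case of their
matrix-valued diffusion. We allow the steps to have different durations and
consider
\begin{equation}\label{Y}
Y=\Big(1+\sqrt{\tfrac{\tau_1}{2}}\,H_1\Big)
  \Big(1+\sqrt{\tfrac{\tau_2}{2}}\,H_2\Big),
\qquad \eps_i=2\tau_i-1 ,
\end{equation}
where $\tau_i>0$ and $H_1,H_2$ are independent hermitian $N\times N$ matrices
with density proportional to $\exp(-N\Tr H^2/2)$. For $\tau_1=\tau_2=\tau$,
simulations and planar diagrams in \cite{GJJN} place the transition at
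$\tau=1/2$, where the spectrum of each factor reaches the origin.

Let $\NN$ be the number of non-real conjugate pairs of eigenvalues of $Y$,
and let $n_-$ be the number of negative eigenvalues of the first factor.
Every pair requires a negative direction, so that $\NN\le n_-$. This suggests
a question about which the planar limit says nothing. \emph{How likely is a
negative eigenvalue to produce a complex pair, and how likely is the whole
spectrum to stay real?}

We answer it in three steps. First, for all $N$ and all $\tau_1,\tau_2>0$, we
express every correlation function of the non-real eigenvalues through two
determinants of integrated Hermite functions (Theorem \ref{exact}).

Second, we treat the case of many negative eigenvalues,
$N^{-2/3}\ll\eps_1\ll1$, with $\eps_1\le\eps_2$. If $N\eps_1\eps_2\to\lambda$
and $\eps_1/\eps_2\to q$, then $\NN/n_-$ converges in probability to an
explicit number $F(\lambda,q)$, which is $0$ for $\lambda=0$ and $1$ for
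$\lambda=\infty$ (Theorem \ref{fraction}). Thus the negative eigenvalues turn
into complex pairs on the hyperbola $N\eps_1\eps_2\asymp1$. In the model of
\cite{GJJN} this happens at $\tau-1/2\asymp N^{-1/2}$, when each factor
already has of order $N^{1/4}$ negative eigenvalues.

Third, we go to the end of this hyperbola at which $n_-$ is of order one,
\begin{equation}\label{window}
N^{2/3}\eps_1\to s\in\mathbb R,\qquad N^{1/3}\eps_2\to\kappa^2 .
\end{equation}
For $0<\kappa<\infty$ we find the limit of the whole point process of
non-real eigenvalues (Theorem \ref{airy}). In particular,
\begin{equation}\label{main}
{\rm Prob}(\text{all eigenvalues of $Y$ are real})\ \to\
\det\big(1-\erf(\kappa\sqrt u)\,K_s\big)_{L^2(0,\infty)} ,
\end{equation}
where
\begin{equation}\label{Ks}
K_s(u,u')=\int_0^\infty\Ai(u-s+v)\Ai(u'-s+v)\,dv
\end{equation}
is the shifted Airy kernel. Formula (\ref{main}) also holds for $\kappa=0$,
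where it gives $1$, and for $\kappa=\infty$, where it gives the Tracy--Widom
distribution $F_2(-s)$. It is the main result of this work.

Section 2 collects the estimates on Hermite functions that we need. In
section 3 we derive the exact correlation functions, and in section 4 we work
out the cases of one and two pairs. Sections 5 and 6 contain the two large
$N$ limits. In section 7 we compare the results with earlier work, and
section 8 is a summary.

\section{Hermite Functions near the Spectral Edge}

It is convenient to remove the normalization from (\ref{Y}). We put
\[
x=2\sqrt{\frac{N}{1+\eps_1}},\quad y=2\sqrt{\frac{N}{1+\eps_2}},\qquad
A=x+\sqrt N H_1,\quad B=y+\sqrt N H_2,
\]
so that $Y=AB/(xy)$. Matrix averages are denoted by $\av{\cdots}$. Positive
constants $C,c$ do not depend on $N$.

Let $h_j$ be the monic Hermite polynomials for the weight $e^{-t^2/2}$, and
let $\psi_j=(2\pi)^{-1/4}(j!)^{-1/2}h_j e^{-t^2/4}$. These functions are
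orthonormal and satisfy $\psi_j''=(t^2/4-\nu)\psi_j$ with $\nu=j+1/2$.
Everything below is expressed through
\begin{equation}\label{P}
P^x_{jl}=\int_x^\infty\psi_j\psi_l\,dt
=\frac{\psi_j\psi_l'-\psi_j'\psi_l}{l-j}(x),
\end{equation}
where the second form holds for $j\ne l$. This is the matrix of an orthogonal
projection, so
\begin{equation}\label{proj}
\sum_{l\ge0}(P^x_{jl})^2=P^x_{jj},\qquad (P^x_{jl})^2\le P^x_{jj}P^x_{ll}.
\end{equation}
GUE eigenvalues form a determinantal process with kernel
$\sum_{j<N}\psi_j\otimes\psi_j$ \cite{AGZ}. Hence
\begin{equation}\label{nminus}
\av{n_-}=\sum_{j<N}P^x_{jj},\qquad \Var n_-\le\av{n_-},\qquad
\av{(n_-)_k}\le\av{n_-}^k ,
\end{equation}
where $(n)_k=n(n-1)\cdots(n-k+1)$.

We use two known facts. The first is the oscillatory form of the uniform Airy
approximation \cite[Chapter 11]{Olver}. For $t=2\sqrt\nu\cos\varphi$,
uniformly in $j$ and $0<\varphi\le\pi/2$,
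\begin{equation}\label{PR}
\psi_j(t)=\frac{\cos(\Phi_j-\pi/4)+O\big(1/(1+\Phi_j)\big)}
{(\pi\sqrt\nu\,\sin\varphi)^{1/2}},\qquad
\Phi_j=\nu(\varphi-\sin\varphi\cos\varphi).
\end{equation}
The second is \cite[Proposition 1]{JM}. For fixed $v_0$, large $j$ and
$v\ge v_0$, the function $f_j(v)=j^{1/12}\psi_j(2\sqrt\nu+vj^{-1/6})$ obeys
\begin{equation}\label{JM}
|f_j(v)|\le Ce^{-v},\qquad |f_j(v)-\Ai(v)|\le Cj^{-2/3}e^{-v/2}.
\end{equation}
The finitely many remaining $\psi_j$ have Gaussian decay.

In the rest of this section we write $\eps$ for $\eps_1$ and $P$ for $P^x$.
The same statements hold for $\eps_2$ and $P^y$. Throughout the paper
\[
m=m_j=N-j,\qquad g=l-j,\qquad \eps^*=\max(\eps,N^{-2/3}).
\]

\subsubsection*{A uniform bound}

Let $\eps\le1$ and $j<N$. Since $P_{jj}$ decreases with $x$, in bounding it
we may assume $\eps=\eps^*$. If $\nu<N/4$, then (\ref{JM}) gives
$P_{jj}\le Ce^{-c\sqrt N}$. Let $\nu\ge N/4$. Define $\varphi_j$ by
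$x=2\sqrt\nu\cos\varphi_j$, with $\varphi_j=0$ if $x\ge2\sqrt\nu$. Then
\begin{equation}\label{tan}
\tan^2\varphi_j=\big(\eps-(1+\eps)(m-\tfrac12)/N\big)_+\le\eps .
\end{equation}
As $|dt|=2\sqrt\nu\sin\varphi\,d\varphi$, equations (\ref{PR}) and (\ref{JM})
give
\begin{equation}\label{crude}
P_{jj}\le C(\varphi_j+N^{-1/3}).
\end{equation}
For $m\ge2N\eps$ we have $x-2\sqrt\nu\ge cm/\sqrt N$, and (\ref{JM}) improves
this to $CN^{-1/3}\exp(-cmN^{-1/3})$. In all cases
\begin{equation}\label{bound}
P_{jj}\le C\sqrt{\eps^*}\,\Big(1+\frac m{N\eps^*}\Big)^{-4}
\qquad(j<N,\ \eps\le1).
\end{equation}

\subsubsection*{The oscillatory regime}

Let $N^{-2/3}\ll\eps\ll1$, and put $\phi_j=\sqrt{(\eps-m/N)_+}$. By
(\ref{tan}), $\varphi_j=\phi_j+o(\sqrt\eps)$. Fix $Q<\infty$ and $\eta>0$,
and let $|g|\le Q/\sqrt\eps$. Note that $|g|/N=o(\eps)$. We evaluate the
integral (\ref{P}) in the variable $\varphi$ belonging to $\psi_j$. We may
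assume $\nu\ge N/4$, since otherwise the integral is exponentially small.

The range $t\ge2\sqrt\nu\cos(\eta\sqrt\eps)$ contributes
$O(\eta\sqrt\eps)+o(\sqrt\eps)$, by the Cauchy--Schwarz inequality and the
argument for (\ref{crude}). On the range
$\eta\sqrt\eps\le\varphi\le\varphi_j$ we have $\Phi_j\to\infty$, and the
angles belonging to $\psi_j$ and $\psi_l$ have ratio $1+o(1)$. Since
$\partial\Phi/\partial\nu=\varphi$ at fixed $t$, we get
$\Phi_l-\Phi_j=g\varphi+o(1)$. Therefore
\[
\psi_j\psi_l\,|dt|=\frac1\pi\big[\cos g\varphi+\sin(2\Phi_j+g\varphi)+o(1)\big]
d\varphi .
\]
The phase of the second term has a monotone derivative of size at least
$c\eta^2N\eps$. Its integral is thus $O(1/(\eta^2N\eps))=o(\sqrt\eps)$.
Letting $\eta\to0$ we find, uniformly in $j<N$ and $|g|\le Q/\sqrt\eps$,
\begin{equation}\label{sine}
P_{jl}=\frac{\sin g\phi_j}{\pi g}+o(\sqrt\eps),
\end{equation}
with the value $\phi_j/\pi$ at $g=0$. Now compare (\ref{proj}) with
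$\sum_{g\in\mathbb Z}(\sin g\phi/\pi g)^2=\phi/\pi$. This shows that
\begin{equation}\label{tail}
\sum_{l:\,|l-j|>Q/\sqrt\eps}P_{jl}^2\le\sqrt\eps\,\big(C/Q+o(1)\big),
\end{equation}
again uniformly in $j<N$. Finally, (\ref{nminus}), (\ref{bound}) and
(\ref{sine}) give
\begin{equation}\label{nasym}
\av{n_-}\sim\frac2{3\pi}N\eps^{3/2}.
\end{equation}

\subsubsection*{The Airy regime}

Let $N^{2/3}\eps\to s$, so that $x=2\sqrt N-(s+o(1))N^{-1/6}$. If
$m_j=uN^{1/3}$ and $m_l=u'N^{1/3}$, then (\ref{JM}) gives
\begin{equation}\label{Pairy}
N^{1/3}P_{jl}=K_s(u,u')+o(1),
\end{equation}
uniformly for bounded $u,u'$. Together with (\ref{bound}) this yields
$\av{n_-}\to\int_0^\infty K_s(u,u)\,du$.

\section{Correlation Functions of Complex Eigenvalues}

Almost surely $A$ and $B$ are invertible and the eigenvalues of $BA$, which
are those of $AB$, are simple. We write an eigenvalue in the upper half-plane
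$\mathbb C^+$ as
\begin{equation}\label{polar}
z=-re^{-i\theta},\qquad r>0,\quad0<\theta<\pi ,
\end{equation}
so that $\theta$ is measured from the negative real axis. Let $R_k$ be the
$k$-point correlation function of these eigenvalues with respect to
$\prod_a dr_a\,d\theta_a$. Its integral is $\av{(\NN)_k}$. We assume
$2k\le N$, since otherwise $R_k=0$, and put $n=N-2k$.

\subsubsection*{Removing $k$ conjugate pairs}

Let $BAe_a=z_ae_a$ with $z_1,\dots,z_k\in\mathbb C^+$. Evaluating
$e_a^\dagger ABAe_b$ in two ways gives $(z_b-\bar z_a)e_a^\dagger Ae_b=0$.
Hence the span $\UU$ of the $e_a$ is orthogonal to $\VV=A\UU$, and
$B\VV=\UU$. In particular $\UU$ meets the positive spectral subspace of $A$
only at zero. This proves the classical inequality \cite{GLR}
\begin{equation}\label{pont}
\NN\le n_- .
\end{equation}
In a basis adapted to $\UU\oplus\VV\oplus(\UU+\VV)^\perp$ we have
\begin{equation}\label{blocks}
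A=\begin{pmatrix}0&S^\dagger&0\\S&*&*\\0&*&A'\end{pmatrix},\qquad
B=\begin{pmatrix}*&T&*\\T^\dagger&0&0\\ *&0&B'\end{pmatrix},
\end{equation}
and the $z_a$ are the eigenvalues of $TS$. Conversely, a pair of orthogonal
$k$-dimensional subspaces for which (\ref{blocks}) holds, with the spectrum
of $TS$ in $\mathbb C^+$, determines a set of $k$ eigenvalues in
$\mathbb C^+$. So we have to count the solutions of
$A_{11}=A_{31}=B_{22}=B_{32}=0$ on the manifold of pairs $(\UU,\VV)$. These
are $2k^2+4kn$ real equations in as many variables.

We apply the Kac--Rice formula, that is, the area formula for the projection
$(A,B,\UU,\VV)\mapsto(A,B)$ of the solution manifold. By unitary invariance,
the mean of a weighted sum over solutions is a product of three factors:
\begin{itemize}
\item the volume of the manifold of pairs $(\UU,\VV)$;
\item the density at zero of the four blocks;
\item the conditional mean of the weight times the absolute Jacobian.
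\end{itemize}

Rotate the subspaces by $e^\Omega$, with $\Omega$ antihermitian, and use the
entries of $\Omega_{21},\Omega_{31},\Omega_{32}$ as orthonormal complex
coordinates. The Grassmannian of $k$-planes in $\mathbb C^N$ has volume
$\pi^{k(N-k)}\prod_{i<k}i!/(N-1-i)!$. Using this twice, the first factor is
\[
\pi^{k^2+2kn}\ \frac{\prod_{i=0}^{k-1}(i!)^2}{\prod_{d=1}^{2k}(N-d)!}.
\]
With the norm $(\Tr X^2)^{1/2}$ on hermitian blocks, the second factor is
\[
(2\pi)^{-k^2}\pi^{-2kn}e^{-k(x^2+y^2)/2}.
\]

The variations of the four blocks are
\begin{align*}
\delta A_{11}&=S^\dagger\Omega_{21}+\Omega_{21}^\dagger S,&
\delta A_{31}&=A'\Omega_{31}-\Omega_{32}S+A_{32}\Omega_{21},\\
\delta B_{22}&=-\Omega_{21}T-T^\dagger\Omega_{21}^\dagger,&
\delta B_{32}&=B'\Omega_{32}-\Omega_{31}T-B_{31}\Omega_{21}^\dagger .
\end{align*}
This system is block triangular. In the left column, treat $\Omega_{21}$ and
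$\Omega_{21}^\dagger$ as independent and eliminate the latter. What remains
is the map $X\mapsto XTS-(ST)^\dagger X$, with determinant
$\prod_{a,b}(z_a-\bar z_b)$. The embedding $X\mapsto(X,X^\dagger)$ multiplies
lengths by $\sqrt2$ in $2k^2$ real dimensions, which supplies a factor
$2^{k^2}$. The right column is complex linear in $\Omega_{31},\Omega_{32}$.
Eliminating $\Omega_{31}$ leaves $X\mapsto A'B'X-XST$. The absolute Jacobian
is therefore
\[
2^{k^2}\prod_{a,b}|z_a-\bar z_b|\ \prod_a|\det(z_a-A'B')|^2 .
\]

Under the conditioning, $S,T,A',B'$ are independent. The matrices $A'-x$ and
$B'-y$ are $n\times n$ GUE with density proportional to $e^{-\Tr G^2/2}$,
while $S$ and $T$ have independent standard complex Gaussian entries. By
\cite{AB}, the eigenvalues of $TS$ have the joint law
\[
\frac{|\Delta(z)|^2}{k!\prod_{i<k}(i!)^2}
\prod_a4r_aK_0(2r_a)\,dr_a\frac{d\theta_a}{2\pi}.
\]
Here $\Delta(z)=\prod_{a<b}(z_a-z_b)$ and $K_0$ is the modified Bessel
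function.

Put $\zeta_{2a-1}=r_ae^{i\theta_a}$ and $\zeta_{2a}=r_ae^{-i\theta_a}$. Then
$\Delta(\zeta)=i^k|\Delta(z)|^2\prod_{a,b}|z_a-\bar z_b|$. Collecting the
factors,
\begin{equation}\label{KR}
R_k=\frac{e^{-k(x^2+y^2)/2}}{\prod_{d=1}^{2k}(N-d)!}\
i^{-k}\Delta(\zeta)\av{\prod_{d=1}^{2k}\det(\zeta_d+A'B')}
\prod_a\frac{4r_aK_0(2r_a)}{2\pi}.
\end{equation}

\subsubsection*{Separating the two factors}

For an $n\times n$ matrix $X$, the dual Cauchy identity \cite{Mac} reads
\[
\Delta(\zeta)\prod_{d=1}^{2k}\det(\zeta_d+X)
=\sum_Jc_J(X)\det\big[\zeta_d^{\,N-1-j}\big]_{d\le2k,\ j\in J}.
\]
Here $J$ runs over the $2k$-element subsets of $\{0,\dots,N-1\}$, written in
increasing order, and $c_J$ is a Schur function. It is the character of an
irreducible polynomial representation, in which the mean of $A'$ is a scalar
by Schur's lemma. Hence
\[
\av{c_J(A'B')}=\av{c_J(A')}\av{c_J(B')}/c_J(1).
\]

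For a single GUE matrix one has \cite{BH}
\[
\Delta(\zeta)\av{\prod_d\det(\zeta_d+A')}
=\det\big[h_{N-d'}(\zeta_d+x)\big]_{d,d'=1}^{2k}.
\]
Since $h_j'=jh_{j-1}$, Taylor's formula gives
\[
h_{N-d}(\zeta+x)=\sum_{j<N}\frac{(N-d)!}{j!\,(N-1-j)!}\,
h_j^{(d-1)}(x)\,\zeta^{N-1-j}.
\]
By the Cauchy--Binet formula, $\av{c_J(A')}$ is therefore the Wronskian of
the $h_j$, $j\in J$, at $x$, multiplied by
$\prod_d(N-d)!/\prod_{j\in J}j!(N-1-j)!$. The same computation with $t^j$ in
place of $h_j(t)$, at $t=1$, gives $c_J(1)$. In that case the Wronskian is
the Vandermonde product $V_J=\prod_{j<j'\in J}(j'-j)$.

Let $W_J$ be the Wronskian of the $\psi_j$, $j\in J$, and let
$\chi_j(r)=r^{N-1-j}/(N-1-j)!$. All prefactors in (\ref{KR}) now cancel:
\[
R_k=i^{-k}\sum_J\frac{W_J(x)W_J(y)}{V_J}\det[\chi_j(\zeta_d)]
\prod_a4r_aK_0(2r_a).
\]
Expanding the determinant turns the sum into one over ordered tuples
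$J=(j_1,l_1,\dots,j_k,l_k)$ of distinct indices, on which
$W_J(x)W_J(y)/V_J$ is antisymmetric. With $g_a=l_a-j_a$, the factor
$e^{ig_a\theta_a}$ may thus be replaced by $i\sin g_a\theta_a$. We obtain
\begin{equation}\label{Rw}
R_k=\sum_{(j_1,l_1,\dots,j_k,l_k)}\frac{W_J(x)W_J(y)}{V_J}
\prod_a4r_aK_0(2r_a)\chi_{j_a}(r_a)\chi_{l_a}(r_a)\sin g_a\theta_a .
\end{equation}

\subsubsection*{Reducing the Wronskians}

The last step is the identity
\begin{equation}\label{wron}
W_J(x)=\pm\prod_{a,b}(l_b-j_a)\ \det[P^x_{j_al_b}]_{a,b=1}^k ,
\end{equation}
with a sign depending only on $k$. It is a case of a Cauchy-type identity of
Okada \cite{Okada}, and we recall the argument.

The differential equation for $\psi_j$ reduces the rows of the Wronskian, by
triangular operations, to $(-j)^p\psi_j$ and $(-j)^p\psi_j'$ with
$0\le p<k$. Replace the monomials by the polynomials
$L_a(t)=\prod_{a'\ne a}(t-j_{a'})$. This multiplies the determinant by
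$\pm\prod_aL_a(j_a)$, and it makes both blocks in the columns
$j_1,\dots,j_k$ diagonal. The new determinant is therefore, up to sign,
\[
\det\big[L_a(j_a)L_a(l_b)(\psi_{j_a}\psi_{l_b}'-\psi_{j_a}'\psi_{l_b})\big],
\]
and (\ref{wron}) follows from (\ref{P}).

We insert (\ref{wron}) in (\ref{Rw}) and note that $e^{-r}\chi_j(r)$ is a
Poisson probability. Define
\[
w(r)=4rK_0(2r)e^{2r},\qquad
X_{ab}=\frac{(l_b-j_a)(j_b-l_a)}{(j_b-j_a)(l_b-l_a)}.
\]
The standard bounds on $K_0$ give $w(r)\le2\sqrt{\pi r}$, with asymptotic
equality as $r\to\infty$. The result of this section is the following.

\begin{theorem}\label{exact}
For all $N$, $\tau_1,\tau_2>0$ and $k\ge1$, the eigenvalues (\ref{polar}) of
$xyY$ in the upper half-plane have the correlation functions
\begin{equation}\label{Rk}
R_k=\prod_aw(r_a)\ \EE\Big[\det[P^x_{j_al_b}]\,\det[P^y_{j_al_b}]
\prod_{a<b}X_{ab}\prod_ag_a\sin g_a\theta_a\Big].
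\end{equation}
The $2k$ variables $N-1-j_a$ and $N-1-l_a$ are independent and Poisson with
mean $r_a$, and $g_a=l_a-j_a$. The bracket is set to zero unless the $2k$
indices are distinct and non-negative.
\end{theorem}

\section{One and Two Complex Pairs}

We now integrate (\ref{Rk}) for $k=1$ and $k=2$. The angular integral
$\int_0^\pi g\sin g\theta\,d\theta$ equals $2$ for odd $g$ and $0$ for even
$g$. The radial integral is
\[
\gamma_{jl}=\int_0^\infty\chi_j\chi_l\,4rK_0(2r)\,dr
=\frac{\Gamma\big(\frac{m_j+m_l}2\big)^2}{\Gamma(m_j)\Gamma(m_l)}
\qquad(j,l<N).
\]
This is a Gram matrix, hence positive semidefinite, and its diagonal entries
are $1$. By Taylor's formula, $-\log\gamma_{jl}=\frac14g^2(\log\Gamma)''(t)$
for some $t$ between $m_j$ and $m_l$. Since
$1/t\le(\log\Gamma)''(t)\le1/t+1/t^2$, we have
\begin{equation}\label{gam}
\gamma_{jl}\le e^{-g^2/(4m_j+4|g|)},\qquad
\sum_l\gamma_{jl}\le C\sqrt{m_j}.
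\end{equation}
Moreover $-\log\gamma_{jl}\sim g^2/(4m_j)$ when $m_j\to\infty$ and
$g=o(m_j)$. We put $\tg_{jl}=(1-(-1)^{l-j})\gamma_{jl}$.

For $k=1$ we obtain the exact mean number of pairs,
\begin{equation}\label{mean}
\av\NN=\sum_{j,l<N}\tg_{jl}P^x_{jl}P^y_{jl}.
\end{equation}
For example, at $N=2$ one has $P^x_{01}=e^{-x^2/2}/\sqrt{2\pi}$ and
$\gamma_{01}=\pi/4$. The spectrum is then non-real with probability
$\frac12e^{-(x^2+y^2)/2}$.

Let $Z=(\max_{j<N}P^y_{jj})\sum_{j<N}\sqrt{m_j}P^x_{jj}$. Using
$|P^x_{jl}|\le(P^x_{jj}+P^x_{ll})/2$, (\ref{gam}) and (\ref{bound}), we get
for $\eps_1,\eps_2\le1$
\begin{equation}\label{upper}
\av\NN\le CZ,\qquad Z\le C\sqrt{N\eps_1^*\eps_2^*}\ N(\eps_1^*)^{3/2}.
\end{equation}

\subsubsection*{A comparison inequality}

Fix $x$, and consider the deficit $\DD(y)=\av{n_-}-\av\NN$. The function
\[
\varrho(t)=\sum_{j,l<N}\gamma_{jl}P^x_{jl}\psi_j(t)\psi_l(t)
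\]
is non-negative, because an entrywise product of positive semidefinite
matrices is positive semidefinite. Its integral is $\av{n_-}$. Let
$I(y)=\int_{-\infty}^y\varrho$. Since $\psi_j(-t)=(-1)^j\psi_j(t)$, equation
(\ref{mean}) says that $\DD(y)=I(y)+I(-y)$. As $I$ is non-negative and
increasing,
\begin{equation}\label{compare}
\DD(y)\le2I(y')\le2\DD(y')\qquad(0<y\le y').
\end{equation}
Also, by (\ref{proj}), with $\gamma_{jl}=0$ for $l\ge N$,
\begin{equation}\label{Ix}
I(x)=\sum_{j<N}\sum_{l\ge0}(1-\gamma_{jl})(P^x_{jl})^2 .
\end{equation}

\subsubsection*{Two pairs and the variance}

For $k=2$ the denominators in (\ref{Rk}) can be removed. Interchanging $j_2$
and $l_2$ changes the sign of $W_J$. Applying (\ref{wron}) to both orderings
gives
\[
X_{12}\det[P^y_{j_al_b}]
=P^y_{j_1l_1}P^y_{j_2l_2}-P^y_{j_1j_2}P^y_{l_1l_2}.
\]
The bracket in (\ref{Rk}) thus becomes
\begin{equation}\label{two}
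\big(P^x_{j_1l_1}P^x_{j_2l_2}-P^x_{j_1l_2}P^x_{j_2l_1}\big)
\big(P^y_{j_1l_1}P^y_{j_2l_2}-P^y_{j_1j_2}P^y_{l_1l_2}\big)
\prod_{a=1}^2g_a\sin g_a\theta_a .
\end{equation}
This expression vanishes whenever two indices coincide, so the restriction to
distinct indices may be dropped.

Regard $P^x$ and $P^y$ as $N\times N$ matrices, and let $\tilde P$ be the
entrywise product of $\tg$ and $P$. Integrating (\ref{two}) we find
\[
\Var\NN=\av\NN-\Tr(\tilde P^yP^x)^2-\Tr(\tilde P^xP^y)^2+T_3,
\]
\[
T_3=\sum\tg_{j_1l_1}\tg_{j_2l_2}
P^x_{j_1l_2}P^x_{j_2l_1}P^y_{j_1j_2}P^y_{l_1l_2}.
\]
Entrywise multiplication by a positive semidefinite matrix with unit diagonal
does not increase the operator norm. Hence $\|\tilde P^y\|\le2$. We also have
$\|P^y\|\le1$ and
$\|\tilde P^x\|_{\rm HS}^2\le4\|P^x\|_{\rm HS}^2\le4\av{n_-}$. Each of the
two traces is therefore at most $4\av{n_-}$ in modulus.

In $T_3$ we bound $\tg_{j_2l_2}$ by $2$, and the product of four $P$'s by
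\[
\tfrac12(P^x_{j_1l_2}P^y_{j_1j_2})^2+\tfrac12(P^x_{j_2l_1}P^y_{l_1l_2})^2 .
\]
The sums over $j_2$ and $l_2$ are done by (\ref{proj}), and one further sum
by (\ref{gam}). This gives
$|T_3|\le C\sum_j\sqrt{m_j}P^x_{jj}P^y_{jj}\le CZ$. Altogether
\begin{equation}\label{var}
\Var\NN\le9\av{n_-}+CZ .
\end{equation}

\section{Fraction of Complex Pairs}

In this section
\begin{equation}\label{meso}
\begin{gathered}
N^{-2/3}\ll\eps_1\ll1,\qquad\eps_1\le\eps_2,\\
N\eps_1\eps_2\to\lambda\in[0,\infty],\qquad\eps_1/\eps_2\to q\in[0,1].
\end{gathered}
\end{equation}
By (\ref{nminus}) and (\ref{nasym}), $\av{n_-}\to\infty$ and
$n_-/\av{n_-}\to1$ in probability. If $\lambda<\infty$, then $\eps_2\to0$.
For $\lambda=0$, equation (\ref{upper}) gives $\av\NN=o(\av{n_-})$.

Let $0<\lambda<\infty$. In (\ref{mean}) we put $m_j=uN\eps_1$ and
$g=\xi/\sqrt{\eps_2}$. For fixed $u>0$ and $\xi$, section 4 and (\ref{sine})
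give
\[
\gamma_{jl}\to e^{-\xi^2/(4\lambda u)},\qquad
\frac{P^y_{jl}}{\sqrt{\eps_2}}\to\frac{\sin(\xi\sqrt{(1-qu)_+})}{\pi\xi},
\]
\[
\frac{P^x_{jl}}{\sqrt{\eps_1}}\to\frac{\sqrt{(1-u)_+}}{2\pi}
\int_{-1}^1\cos\big(v\xi\sqrt{q(1-u)_+}\big)\,dv .
\]
By (\ref{proj}), (\ref{bound}) and (\ref{gam}), the product of the three
left-hand sides is dominated by the integrable function
\begin{equation}\label{dom}
C(1+u)^{-2}\exp\big(-c\,\xi^2/(u+|\xi|)\big).
\end{equation}
The sum over odd $g$ with weight $2$ becomes $\eps_2^{-1/2}\int d\xi$. We
then use
\begin{equation}\label{erf}
\int_{\mathbb R}\frac{\sin a\xi}{\pi\xi}\,e^{-\xi^2/(4t)}d\xi=\erf(a\sqrt t),
\qquad\erf t=\frac2{\sqrt\pi}\int_0^te^{-v^2}dv .
\end{equation}
Dividing by (\ref{nasym}), we obtain $\av\NN/\av{n_-}\to F(\lambda,q)$, where
\begin{equation}\label{F}
F(\lambda,q)=\frac34\int_0^1\!du\int_{-1}^1\!dv\,\sqrt{1-u}\,
\erf\!\Big(\sqrt{\lambda u}\,\big(\sqrt{1-qu}+v\sqrt{q(1-u)}\big)\Big).
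\end{equation}
By (\ref{upper}) and (\ref{var}), $\Var\NN=O(\av{n_-})$. So $\NN/\av{n_-}$
has the same limit in probability.

It remains to treat $\lambda=\infty$. Since $n_--\NN\ge0$, it suffices to
show that $\DD(y)=o(\av{n_-})$. Passing to subsequences, we may assume that
$N\eps_1^2\to\mu\in[0,\infty]$.

If $\mu<\infty$, take any finite $\lambda'>\mu$, and let $y'$ correspond to
$\eps_2'=\lambda'/(N\eps_1)$. Eventually $\eps_1\le\eps_2'\le\eps_2$, so
(\ref{compare}) gives
\[
\limsup\DD(y)/\av{n_-}\le2\big(1-F(\lambda',\mu/\lambda')\big).
\]
The right-hand side tends to zero as $\lambda'\to\infty$.

If $\mu=\infty$, we use $\DD(y)\le2I(x)$ and (\ref{Ix}). For $m_j=uN\eps_1$
with fixed $u>0$, we have $\gamma_{jl}\to1$ uniformly on
$|g|\le Q/\sqrt{\eps_1}$. By (\ref{tail}), with $Q$ arbitrarily large, the
inner sum in (\ref{Ix}) is then $o(\sqrt{\eps_1})$. It is also at most
$P^x_{jj}$. Dominated convergence with (\ref{bound}) gives
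$I(x)=o(N\eps_1^{3/2})$, as required. We have proved the following.

\begin{theorem}\label{fraction}
Under the assumptions (\ref{meso}), $\NN/n_-\to F(\lambda,q)$ in probability.
Here $F$ is given by (\ref{F}) for $\lambda<\infty$, and $F(\infty,q)=1$.
\end{theorem}

The model of \cite{GJJN} corresponds to $q=1$. At
$\tau=\frac12(1+\sqrt{\lambda/N})$, with $0<\lambda<\infty$, the theorem
states that in probability
\[
\frac{\NN}{N^{1/4}}\to\frac{\lambda^{3/4}}{2\pi}\int_0^1\!du\int_0^2\!dv\,
\sqrt{1-u}\,\erf\big(v\sqrt{\lambda u(1-u)}\big).
\]

\section{The First Complex Pairs}

We now assume (\ref{window}), first with $0<\kappa<\infty$. The natural
coordinates of the eigenvalues (\ref{polar}) are
\begin{equation}\label{coord}
u=N^{-1/3}r,\qquad\vartheta=N^{1/6}\theta .
\end{equation}
In these coordinates the correlation functions are $\hat R_k=N^{k/6}R_k$,
extended by zero to $\vartheta_a\ge\pi N^{1/6}$. By (\ref{proj}) and
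(\ref{bound}),
\begin{equation}\label{sup}
|P^x_{jl}|\le CN^{-1/3},\qquad|P^y_{jl}|\le CN^{-1/6}\qquad(j,l<N).
\end{equation}

\subsubsection*{Distinct moduli}

Let the points $(u_a,\vartheta_a)$ converge, with positive and pairwise
distinct limits for the $u_a$. Equation (\ref{Rk}) reads
$\hat R_k=\prod_aN^{-1/6}w(r_a)\cdot\EE\,\mathcal B$, where
\[
\mathcal B=\det[N^{1/3}P^x_{j_al_b}]\,\det[g_aP^y_{j_al_b}]
\prod_{a<b}X_{ab}\prod_a\sin(N^{-1/6}g_a\vartheta_a).
\]
The prefactor tends to $\prod_a2\sqrt{\pi u_a}$.

Let $\mathcal G$ be the event that all the Poisson variables lie within
$N^{1/4}$ of their means. Its complement has probability at most
$Ce^{-cN^{1/6}}$. Since $|\mathcal B|$ is bounded by a power of $N$, the
complement can be neglected. On $\mathcal G$, indices with different labels
$a\ne b$ are at least $cN^{1/3}$ apart. Hence $X_{ab}\to1$. By (\ref{Pairy}),
the first determinant tends to $\det[K_s(u_a,u_b)]$.

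The variables $N^{-1/6}g_a$ converge in law to independent centred Gaussians
$\xi_a$ of variance $2u_a$, and their second moments are bounded. By
(\ref{sine}), the diagonal entries of the second determinant satisfy
\[
g_aP^y_{j_al_a}-\pi^{-1}\sin(\kappa N^{-1/6}g_a)\to0
\]
in probability. For $a\ne b$, the index $l_b$ is independent of $j_a$ and
takes each value with probability at most $CN^{-1/6}$. So (\ref{tail}) gives
\[
\EE\big[1_{\mathcal G}(P^y_{j_al_b})^2\big]
\le CN^{-1/6}\max_{j<N}\sum_{|l-j|\ge cN^{1/3}}(P^y_{jl})^2=o(N^{-1/3}).
\]
Thus the off-diagonal entries $g_aP^y_{j_al_b}$ tend to zero in probability.
On $\mathcal G$, (\ref{sup}) gives
$|\mathcal B|\le C\prod_aN^{-1/6}|g_a|$, which is bounded in $L^2$. We may
therefore pass to the limit in the expectation:
\[
\EE\,\mathcal B\to\det[K_s(u_a,u_b)]\prod_a\frac1\pi\,
\EE\big[\sin(\kappa\xi_a)\sin(\vartheta_a\xi_a)\big].
\]
Evaluating the Gaussian integrals, we find
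\begin{equation}\label{limit}
\hat R_k\to\hat R_k^\infty=\det[K_s(u_a,u_b)]\prod_ap_{u_a}(\vartheta_a),
\end{equation}
\begin{equation}\label{pu}
p_u(\vartheta)=\sqrt{\frac u\pi}\,
\Big(e^{-u(\vartheta-\kappa)^2}-e^{-u(\vartheta+\kappa)^2}\Big).
\end{equation}
Since we allowed convergent sequences of points, the convergence is locally
uniform on the set where the $u_a$ are positive and distinct.

The function (\ref{pu}) is the density at time $1/(2u)$ of a Brownian motion
started at $\kappa$ and killed at the origin. Its integral over $\vartheta>0$
is $\erf(\kappa\sqrt u)$. Thus the $\hat R_k^\infty$ are the correlation
functions of the following finite point process $\Xi_{s,\kappa}$.
\begin{quote}
Take the determinantal process on $(0,\infty)$ with kernel $K_s$. For each
point $u$, run an independent standard Brownian motion from $\kappa$ for a
time $1/(2u)$. Discard the point if the path hits zero. Otherwise keep
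$(u,\vartheta)$, where $\vartheta$ is the endpoint of the path.
\end{quote}

\subsubsection*{Total mass and close pairs}

We next show that no mass is lost. In (\ref{mean}) put $m_j=uN^{1/3}$ and
$g=\xi N^{1/6}$. Then $N^{1/3}P^x_{jl}\to K_s(u,u)$,
$N^{1/6}P^y_{jl}\to\sin(\kappa\xi)/(\pi\xi)$ and
$\gamma_{jl}\to e^{-\xi^2/(4u)}$. The product is again dominated by
(\ref{dom}). So by (\ref{erf})
\begin{equation}\label{mass}
\av\NN\to\int_0^\infty\erf(\kappa\sqrt u)\,K_s(u,u)\,du=\int\hat R_1^\infty .
\end{equation}
By Scheff\'e's lemma, $\hat R_1\to\hat R_1^\infty$ in $L^1$. Consequently,
for large $U$, the probability of a point outside $[1/U,U]^2$ is small,
uniformly in large $N$.

Integrate (\ref{two}) over the two angles, and use (\ref{sup}) and
$w(r)\le2\sqrt{\pi r}$. This gives
\[
\iint\hat R_2\,d\vartheta_1d\vartheta_2\le C\sqrt{u_1u_2}.
\]
The probability of two points with $u_1,u_2\le U$ and $|u_1-u_2|<\eta$ is
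therefore at most $CU^2\eta$.

Let $\mathcal E$ be the union of these two exceptional events. Its
probability is arbitrarily small if we first take $U$ large and then $\eta$
small. Consider the compact set on which all points lie in $[1/U,U]^2$ and
$|u_a-u_b|\ge\eta$ for $a\ne b$. The integral of $\hat R_k$ outside this set
is at most
\[
\av{\NN^k1_{\mathcal E}}\le\av{n_-^{2k}}^{1/2}\,{\rm Prob}(\mathcal E)^{1/2},
\]
by (\ref{pont}). The moments of $n_-$ are bounded by (\ref{nminus}). Together
with (\ref{limit}), this proves $\hat R_k\to\hat R_k^\infty$ in $L^1$ for
every $k$. Moreover $\|\hat R_k\|_1\le\av{n_-}^k\le C^k$.

The density of finding exactly $k$ points, at prescribed positions, is
$\sum_{i\ge0}\frac{(-1)^i}{i!}\int\hat R_{k+i}$, where the last $i$ points
are integrated out. The total variation distance between the two processes is
therefore at most
\[
\sum_{k\ge1}\frac{2^k}{k!}\,\|\hat R_k-\hat R_k^\infty\|_1 ,
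\]
and this tends to zero by dominated convergence. The probability that
$\Xi_{s,\kappa}$ is empty is $\sum_k\frac{(-1)^k}{k!}\int\hat R_k^\infty$,
which is the Fredholm expansion of the determinant in (\ref{main}).

\subsubsection*{The two endpoints}

For $\kappa=0$, equation (\ref{upper}) gives $\av\NN\to0$. For
$\kappa=\infty$, we compare with any finite $\kappa'>0$ by means of
(\ref{compare}) and (\ref{mass}):
\[
\limsup\av{n_--\NN}
\le2\int_0^\infty\big(1-\erf(\kappa'\sqrt u)\big)K_s(u,u)\,du .
\]
The right-hand side vanishes as $\kappa'\to\infty$. Since $n_--\NN$ is a
non-negative integer, $\NN=n_-$ with probability tending to one. Finally,
${\rm Prob}(n_-=0)\to F_2(-s)=\det(1-K_s)_{L^2(0,\infty)}$ is the
Tracy--Widom theorem \cite{TW,AGZ}. This completes the proof of the main
result.

\begin{theorem}\label{airy}
Let $N^{2/3}\eps_1\to s\in\mathbb R$ and
$N^{1/3}\eps_2\to\kappa^2\in[0,\infty]$.
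\begin{enumerate}
\item If $0<\kappa<\infty$, the eigenvalues of $xyY$ in the upper half-plane,
in the coordinates (\ref{polar}) and (\ref{coord}), converge in total
variation to the point process $\Xi_{s,\kappa}$.
\item If $\kappa=0$, then $\NN=0$ with probability tending to one.
\item If $\kappa=\infty$, then $\NN=n_-$ with probability tending to one.
\end{enumerate}
In all three cases the probability of a real spectrum has the limit
(\ref{main}), with $\erf\infty=1$.
\end{theorem}

The third case includes every fixed $\tau_2>1/2$. The second includes equal
times, so the model of \cite{GJJN} has a real spectrum with probability
tending to one throughout the Tracy--Widom window.

\section{Relation to Other Real-to-Complex Transitions}

The closest earlier results concern the planar limit. Besides \cite{GJJN},
Nowak and Tarnowski \cite{NT} computed eigenvector correlations of the
product (\ref{Y}) at $\tau_1=\tau_2=1/2$. Feinberg and Riser \cite{FR}
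obtained planar densities of real and complex eigenvalues for a GUE matrix
multiplied by a fixed indefinite metric. Convergence of the empirical
eigenvalue distribution to the Brown measure has been proved for arbitrary
polynomials in GUE matrices \cite{CKMYZ}, and for matrix random walks with
bi-invariant steps under regularity assumptions \cite{Lima}. In the regimes
of Theorems \ref{fraction} and \ref{airy} only $o(N)$ eigenvalues are
non-real, so the limiting eigenvalue distribution does not detect them.

On the microscopic side, Birchall and Schomerus \cite{BS} studied the
fraction of complex eigenvalues in $\mathcal{PT}$-symmetric ensembles by
simulation and by two-level perturbation estimates. Exact eigenvalue
densities are known for the random matrix model of the Wilson Dirac operator
\cite{KVZ}, whose distribution is Gaussian. Kieburg \cite{Kie} analysed
hermitian products containing one shifted GUE matrix. We know of no earlier
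derivation of (\ref{Rk}), (\ref{F}) or (\ref{main}).

The method of section 3 has well-known ancestors. Removing eigenvalues by a
partial Schur decomposition goes back to work on real Gaussian matrices
\cite{EKS,Edelman}, and Schur function expansions were used for that ensemble
in \cite{SK}. The particular feature of our problem is that each conjugate
pair is removed from both hermitian factors at once, leaving a smaller
product of the same type.

Airy determinants with a non-constant weight are also familiar. With a Fermi
factor in place of $\erf(\kappa\sqrt u)$, they appear in the solution of the
KPZ equation \cite{ACQ}. General weights are related to the KdV equation in
\cite{CCR}. In the present problem the weight is the survival probability of
a Brownian motion whose endpoint is the rescaled argument of the eigenvalue.

\section{Summary}

We have computed all correlation functions of the non-real eigenvalues of a
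product of two shifted GUE matrices at finite $N$. Near the critical point
they show that a negative eigenvalue of a factor does not automatically give
a complex pair. For $N^{-2/3}\ll\eps_1\ll1$ and $\eps_1\le\eps_2$, the ratio
$\NN/n_-$ passes from zero to one on the hyperbola $N\eps_1\eps_2\asymp1$.
For $\eps_1$ of order $N^{-2/3}$ and $\eps_2$ of order $N^{-1/3}$, the
complex eigenvalues have the law of an Airy process thinned by killed
Brownian motions. The probability of a real spectrum is then the deformation
(\ref{main}) of the Tracy--Widom distribution.

The proofs use the Gaussian measure and the fact that there are two factors,
and they describe the spectrum at given values of $\tau_1$ and $\tau_2$.
Whether the same laws hold for non-Gaussian entries, and how the individual
pairs move as the two times increase, are questions we leave open.

\end{document}
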